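# OPTIMAL APPROXIMATION RATIOS FOR SCHEDULING ON PROCESSORS WITH A FIXED NUMBER r ≥ 2 OF SPEED RANKINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** On uniform machines, running times are inversely proportional to speeds. We drop the proportionality and keep only the ranking of the machines, and we let different parts of an instance use different rankings. A matrix of processing times is *r-ordered* if it is covered by r submatrices, in each of which all jobs rank the machines in the same way. Given such a cover, for fixed r and ε > 0, we approximate the minimum makespan within 3/2 + ε and the max-min load (the Santa Claus problem) within 2 + ε, in polynomial time. For every r ≥ 2, neither constant can be lowered unless P = NP. If, in addition, the speedups in each submatrix lie between two fixed positive powers of given speed ratios, then the makespan problem has a polynomial approximation scheme. This last result contains the theorem of Hochbaum and Shmoys on uniform machines.

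**Key words.** scheduling, approximation algorithms, unrelated machines, max-min allocation

## 1. Introduction

A set $J$ of $n$ jobs is to be assigned to a set $M$ of $m$ machines. Job $j$ takes time $p_{ij}\ge0$ on machine $i$, and the *load* of a machine is the total time of its jobs. The *makespan problem* is to minimize the largest load. The *max-min problem*, also called the Santa Claus problem [BS], is to maximize the smallest load.

For uniform machines, where $p_{ij}=p_j/s_i$, Hochbaum and Shmoys [HS] gave a polynomial approximation scheme for the makespan. Its running time has since been reduced to $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}+O(n)$ [J]. Much less is understood for arbitrary matrices. Lenstra, Shmoys and Tardos [LST] gave a 2-approximation for the makespan and proved that every ratio below 3/2 is NP-hard. For the max-min problem every ratio below 2 is NP-hard [BD], while the best polynomial-time guarantee known to us is $n^{\varepsilon}$ [CCK].

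Attempts to extend the result of [HS] have mostly retained some algebraic relation among the machines. There are approximation schemes for a fixed number of machine types [BW], and for a fixed number of families of uniform machines [JM]. Matrices of rank two have a quasi-polynomial scheme [BKTW], while rank three is APX-hard [CMYZ].

We ask what remains when the only information is which machine is faster. An *ordered block* consists of sets $M_q\subseteq M$ and $J_q\subseteq J$, together with a linear order $\le_q$ on $M_q$, such that
$$i\le_q k\quad\Longrightarrow\quad p_{ij}\le p_{kj}\qquad\text{for all }j\in J_q .$$
An instance is *r-ordered* if there are $r$ ordered blocks such that every pair $(i,j)$ lies in some $M_q\times J_q$. Throughout, the blocks are assumed to be part of the input. Here are three examples.

* One block describes a line of machines on which every job has its own arbitrary monotone speedup curve. These are the "consistent" matrices used as benchmarks in heterogeneous computing [Br], and the "ordered unrelated machines" of Hassidim, Kaplan and Tuval [HKT].
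* The machines may form $r$ such lines, for instance generations of CPUs and generations of GPUs, with no relation between the lines.
* Each machine may have $r$ ratings, such as clock rate, memory and bandwidth, while the time of each job is an arbitrary nonincreasing function of one rating.

Already for $r=2$ the rank can be arbitrarily large, and no machine need dominate any other. For $r\ge2$ we know of no earlier guarantees better than those for arbitrary matrices.

We determine both approximation thresholds for every fixed $r\ge2$. For fixed $r$ and $\varepsilon$, the makespan can be approximated within $3/2+\varepsilon$ in polynomial time (Theorem 2), and the max-min load within $2+\varepsilon$ (Theorem 3). Ratios below 3/2 and 2, respectively, are NP-hard even for two lines of machines (Theorem 4). Thus the classical lower bounds for unrelated machines already hold in this class, and in this class they are the truth.

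We also identify a condition under which a scheme survives. If each block has nominal speeds, and every speedup lies between two fixed positive powers of the speed ratio, then the makespan problem has a polynomial approximation scheme for fixed $r$ (Theorem 5). Uniform machines are the case of one block with both powers equal to 1.

The two main algorithms run in time $|I|^{\mathrm{poly}(r/\varepsilon)}$, where $|I|$ is the input length. They are therefore quasi-polynomial when $\varepsilon$ is fixed and $r$ is polylogarithmic. They are not intended for practical use.

Several tools are borrowed. The search over target values is the dual approximation approach of [HS], and small jobs are rounded as in Shmoys and Tardos [ST]. Lemma 3 uses the iterated rounding of Karmarkar and Karp [KK] and Bohus [B]; see [EPR] for the connection between packing and the discrepancy of permutations. Lemma 6 is a weak form of a theorem of Király, Lau and Singh [KLS], proved by the method of Beck and Fiala [BF]. Large jobs in max-min allocation were treated through a matroid in [DRZ]. These tools leave additive errors in the number of jobs that can be placed. Our main task is to build reserves that pay for those errors, using only polynomially many guesses.

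## 2. A framework for ordered instances

A *ρ-relaxed decision procedure* receives a target $T>0$ and either returns a schedule or reports failure. For the makespan problem, a returned schedule has makespan at most $\rho T$, and failure is allowed only if the optimum exceeds $T$. For the max-min problem, a returned schedule has all loads at least $T/\rho$, and failure is allowed only if the optimum is less than $T$. The following reduction is standard.

**THEOREM 1.** *For either problem, $O(1+\varepsilon^{-1}\log n)$ calls to a ρ-relaxed decision procedure, with polynomial additional work, give a $(1+\varepsilon)\rho$-approximation, for $0<\varepsilon\le1$.*

*Proof.* For the makespan, let $\beta=\max_j\min_i p_{ij}$. For the max-min problem, let $\beta$ be the largest number such that the machines can be matched to distinct jobs of time at least $\beta$, with $\beta=0$ if $n<m$. In both cases the optimum lies in $[\beta,n\beta]$, and the case $\beta=0$ is trivial. Try $T=\beta(1+\varepsilon)^t$ for $0\le t\le\lceil\log_{1+\varepsilon}n\rceil$, and keep the best schedule. ∎

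From now on we scale so that $T=1$. Fix $\delta$ such that $1/\delta$ is an even integer and
$$\eta=(r+2)\delta\le 1/4 .$$
In each application $\delta$ will be of order $\varepsilon/r$.

A *slot* belongs to a block $q$, is located on a machine $i\in M_q$, and may contain only jobs of $J_q$. It is either a *single*, whose size $s$ is a multiple of $\delta^3$ in $[\delta^2,1]$, or a *pocket*, whose size is $\delta$. A slot is open to some extent $u\in[0,1]$ and contains a fractional amount $x_j\ge0$ of each job. For the makespan we require slots to be *packed*, and for the max-min problem we require them to be *filled*:

| | packed | filled |
|---|---|---|
| single of size $s$ | only jobs with $p_{ij}\le s$, and $\sum x_j\le u$ | only jobs with $p_{ij}\ge s$, and $\sum x_j=u$ |
| pocket | only jobs with $p_{ij}\le\delta^2$, and $\sum p_{ij}x_j\le u\delta$ | $\sum\min(p_{ij},\delta^2)\,x_j\ge u\delta$ |

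These conditions are linear in $(x,u)$, so contents can be divided and pooled. The ordering is used through one observation: *a packed slot stays packed when moved to an earlier machine of its block, and a filled slot stays filled when moved to a later one.*

Put $\Lambda=2/\delta^2$. A *label* specifies a block, a shape and size of slot, and a serial number in $\{1,\dots,\Lambda\}$. A *pattern* is a set of labels of total size at most 2, so it has at most $\Lambda$ members. A machine can use a pattern only if it belongs to the block of every label in the pattern. Let $D$ be the number of labels and $N\le(D+1)^\Lambda$ the number of patterns. Both $D$ and $\log N$ are polynomial in $r/\delta$.

Our linear programs give machine $i$ a weight $y_{iP}\ge0$ for each permitted pattern $P$. Its slot with label $\alpha$ is then open to the extent
$$u_{i\alpha}=\sum_{P\ni\alpha}y_{iP}.$$

**LEMMA 1.** *(a) A set of jobs of load $\lambda\le1$ on machine $i$ can be packed into a pattern of size at most $\lambda+\eta$. If every job has time at most 1/2, then every slot can have size at most 1/2.*

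*(b) A set of jobs of load at least 1 on machine $i$, each of time less than 1/2, can fill a pattern of size at least $1-\eta$ whose slots have size at most 1/2.*

*Proof.* Associate each job $j$ with a block that covers $(i,j)$.

For (a), give each job of time greater than $\delta^2$ a single, rounding its time up to a multiple of $\delta^3$. This adds at most $\delta$ in total. Spread the remaining jobs of each block fractionally over as few pockets as possible. This adds at most $\delta$ per block. The last assertion holds because 1/2 is a multiple of $\delta^3$.

For (b), first discard jobs until the load lies in $[1,3/2)$. Proceed as in (a), but round down both the sizes of singles and the numbers of pockets. The loss is at most $\frac32\delta+r\delta\le\eta$. ∎

**LEMMA 2.** *Suppose that a fully open slot of size $s$ is packed. Its contents can be divided into portions of amount at most 1 so that selecting at most one job from each portion gives load at most $(1+\delta)s$.*

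*If instead the slot is filled, we can form portions of amount exactly 1 from its contents so that selecting distinct jobs, one from each portion, gives load at least $(1-\delta)s$.*

*Proof.* A single is one portion. For a pocket, list the contents in nonincreasing order of $\min(p_{ij},\delta^2)$, and cut the list into portions of amount 1, of which the last may be incomplete. Measure all times by this truncated value.

In the packed case, a job from the first portion has time at most $\delta^2$. A job from any other portion has time at most the total fractional time of the preceding portion. The sum is at most $\delta+\delta^2$.

In the filled case, select only from complete portions. Each selected job has time at least the total fractional time of the next portion. Only the first portion is unaccounted for, and its time is at most $\delta^2$. ∎

We also use the integrality of bipartite matching: a fractional matching that saturates one side is a convex combination of matchings that saturate that side.

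## 3. A (3/2 + ε)-relaxed decision procedure for the makespan

We begin with an outline. Rounding the pattern weights leaves a shortage of $O(\log m)$ slots in each block. Slots of size at most 1/2 can be supplied by the first $O(\log m)$ machines of the block, whose patterns we can afford to guess.

Larger slots need room on machines that carry no large job. If such machines occur early in a block, we empty them and keep them in reserve. Until enough of them have occurred, nearly every machine carries one job longer than 1/2. For that job we simply set aside a full unit of time, so that no rounding is needed.

The first lemma bounds the shortage. Put
$$E=8D\left(\lceil\log_{4/3}(mN)\rceil+1\right).$$

**LEMMA 3.** *Let $X$ be a set of machines with $\sum_P y_{iP}=1$ for each $i\in X$, and suppose that their slots are packed. In polynomial time we can choose one pattern of positive weight for each $i\in X$ so that all the contents can be packed into the fully open slots of these patterns and $E$ spare slots for each label in use. A spare slot of block $q$ may be located on any machine of $M_q$ that is no later than every machine of $X\cap M_q$.*

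*Proof.* Suppose that $f\ge8D$ variables $y_{iP}$ are fractional, and freeze the others. Each machine with a fractional variable has at least two, so at most $f/2$ machine equations involve them.

For each label $\alpha$, list the fractional variables with $\alpha\in P$ in the machine order of the block of $\alpha$. Cut the list into groups of $8D$, with a possibly shorter last group, and require each group to keep its present sum. This gives at most $D(f/(8D)+1)\le f/4$ further equations. Pass to a vertex of the nonnegative solutions of all these equations. At most $3f/4$ variables remain fractional.

Consider the sum of $u_{i\alpha}$ over a prefix of the block order. At most one group straddles the end of the prefix, so this sum changes by at most $8D$.

Repeat until fewer than $8D$ variables are fractional, and then give each remaining machine any pattern of positive weight. Initially $f\le mN$, so every prefix sum changes by at most $E$ in total.

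With the spare slots included, every prefix now has at least as many $\alpha$-slots as its original total extent. Lay out the original extents along a line in machine order, and lay out the new slots as unit intervals in the same way. Moving the contents at each point of the line to the new slot at that point never moves them to a later machine. Hence the new slots are packed. ∎

We now describe the procedure. Put $K=DE$ and $L=K+rK\Lambda$.

For $q=1,\dots,r$, let $H_q$ consist of the first $L$ machines of $M_q\setminus(H_1\cup\dots\cup H_{q-1})$, or all of them if there are fewer. These machines are *hosts*, and the first $K$ members of each $H_q$ are *reserve hosts*. If $M_q$ contains a machine that is not a host, then $|H_q|=L$ and all of $H_q$ precedes that machine.

A *guess* consists of the following data.

1. A pattern for every host. Its size is at most $1+\eta$ for a reserve host, and at most $3/2+\eta$ otherwise.
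2. For each block $q$, a cutoff $\tau_q\in M_q\cup\{\infty\}$.

A machine $i$ that is not a host is *free* if, in every block $q$ containing it, $\tau_q\ne\infty$ and $i>_q\tau_q$. Otherwise it is *bound*.

Each bound machine $i$ has a *berth*, which can hold a total amount 1 of jobs with $p_{ij}\le1$, from any blocks. For each $q$ with $\tau_q\ne\infty$ we add $K$ *dummy jobs of block $q$*. These may be placed only in berths of machines $i\in M_q$ with $i\le_q\tau_q$.

For each guess we solve a linear program. It requires every job and every dummy to be fully assigned to slots and berths, with all slots packed and $\sum_Py_{iP}=1$ for every machine. The permitted patterns are as follows.

* A host uses its guessed pattern.
* A free machine uses patterns of size at most $1+\eta$.
* A bound machine uses patterns of size at most $1/2+\eta$ whose slots have size at most 1/2.

**LEMMA 4.** *If there is a schedule of makespan at most 1, then the linear program is feasible for some guess.*

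*Proof.* In such a schedule, call a machine *light* if it is not a host and has no job of time greater than 1/2. For $q=1,\dots,r$, let $G_q$ consist of the first $K$ light machines of $M_q\setminus(G_1\cup\dots\cup G_{q-1})$, and let $\tau_q$ be the last of them. If fewer than $K$ are available, take them all and set $\tau_q=\infty$.

Every member of $G=\bigcup G_q$ is bound. Every light machine outside $G$ is free, because it was passed over in each block that contains it.

By Lemma 1(a), we can pack the jobs of each host and each free machine into a pattern of size at most $1+\eta$. A bound machine outside $G$ has a job of time greater than 1/2. Put that job in its berth and apply Lemma 1(a) to the rest.

The jobs on $G$ can be packed into at most $rK\Lambda$ slots, each of size at most 1/2. Move each such slot, say of block $q$, to a separate nonreserve host in $H_q$, changing its serial number if necessary. There are enough such hosts, and each move is to an earlier machine of the block. The resulting host patterns have size at most $3/2+\eta$, and we take them as our guess.

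The machines of $G$ are now empty. Give them the empty pattern, and put the dummies of block $q$ in the berths of $G_q$. ∎

**LEMMA 5.** *If the linear program is feasible for some guess, then we can construct a schedule of makespan at most $(1+\delta)(3/2+\eta)$.*

*Proof.* Apply Lemma 3 to the bound machines. It requires at most $DE=K$ spare slots per block, each of size at most 1/2. Put these on the reserve hosts of the block, one per host.

Apply Lemma 3 separately to the free machines. If block $q$ contains a free machine, then $\tau_q$ precedes all its free machines. Regard the at most $K$ spare slots of this block as *imaginary* slots located on $\tau_q$.

All slots are now fully open. Divide their contents into portions by Lemma 2. We then have a fractional matching of all jobs and dummies into portions and berths. Replace it by an integral matching in its support.

Finally, pair each imaginary slot of block $q$ with a different dummy of block $q$. Move the contents of the slot to the berth occupied by that dummy, and delete all dummies. That berth is on a machine no later than $\tau_q$, so it receives load at most $1+\delta$.

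A free machine has load at most $(1+\delta)(1+\eta)$. A host has load at most $(1+\delta)(3/2+\eta)$. A bound machine has load at most $(1+\delta)+(1+\delta)(1/2+\eta)$. ∎

There are at most $(m+1)^rN^{rL}$ guesses, and $rL\log N$ is at most $\mathrm{poly}(r/\delta)\log(m+1)$. The dummies matter here: guessing the sets $G_q$ themselves would take quasi-polynomial time. Taking $\delta$ to be a sufficiently small multiple of $\varepsilon/r$ and applying Theorem 1, we obtain the first main result.

**THEOREM 2.** *Given an r-ordered instance with its blocks and $0<\varepsilon\le1$, a schedule whose makespan is at most $3/2+\varepsilon$ times the optimum can be found deterministically in time $|I|^{\mathrm{poly}(r/\varepsilon)}$.*

## 4. A (2 + ε)-relaxed decision procedure for the max-min problem

The reserves of §3 have no direct counterpart here, since a machine that is covered by one job has nothing to give away. We use a different source of slack. A machine that is covered by jobs shorter than 1/2 can give up any one slot and keep about half of the target. Together, such machines can absorb a small *relative* error in the number of slots of every label. Machines covered by one job tolerate no error, so for them we maintain an exact matching.

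The next lemma combines these two kinds of constraint.

**LEMMA 6.** *Consider a bipartite graph with sides $U$ and $V$, and a fractional matching that saturates $U$ and uses an amount $z_v$ of each $v\in V$. Let $\mathcal G$ be a family of subsets of $V$ in which each vertex occurs at most $\Lambda$ times. In polynomial time we can find a matching that saturates $U$ and covers at most $z(S)+2\Lambda$ vertices of each $S\in\mathcal G$.*

*Proof.* The subsets of $V$ that can be perfectly matched to $U$ are the bases of a transversal matroid, and $z$ lies in its base polytope. We use two standard facts (see [S], [KLS]). First, the affine hull of the smallest face containing $z$ is defined by the zero coordinates of $z$ and by equations $z(A)=\operatorname{rank}(A)$ for a chain of sets $A$ ending in $V$. Second, this face can be found, and line searches in it performed, in polynomial time.

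Suppose that $f>0$ coordinates are fractional, and freeze the others. The successive differences of the chain have integer sums, so each contains either no fractional coordinate or at least two. Staying in the affine hull therefore imposes at most $f/2$ equations.

Require also that $z(S)$ stay fixed for each $S\in\mathcal G$ with more than $2\Lambda$ fractional coordinates. There are fewer than $f/2$ such sets. Hence some nonzero direction satisfies all the equations, and we follow it until we reach a face of lower dimension.

After at most $|V|$ steps, $z$ is the incidence vector of a basis. The sum over $S$ changes only once $S$ has at most $2\Lambda$ fractional coordinates, so it increases by at most $2\Lambda$. ∎

Call a pattern *ample* if its size is at least $1-\eta$ and its slots have size at most 1/2. In this section put $B=2\Lambda^2$ and $K=\Lambda B$. The *order of a label* is the order of its block.

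A *guess* specifies, for each label $\alpha$, a set $G_\alpha$ of at most $K$ machines. Members of these sets are called *fixed*. The guess also gives each fixed machine one ample pattern, which must contain $\alpha$ if the machine lies in $G_\alpha$.

A *token* is a pair $(i,P)$ in which $i$ is not fixed, $P$ is ample, and for every $\alpha\in P$ the set $G_\alpha$ has $K$ members, all preceding $i$ in the order of $\alpha$.

The linear program for a guess gives weight 1 to the pattern of each fixed machine and has a variable $y_{iP}$ for each token. It also has a variable $h_{ij}\ge0$ whenever $i$ is not fixed and $p_{ij}\ge1/2$. It requires
$$\sum_jh_{ij}+\sum_Py_{iP}=1\qquad\text{for every machine $i$ that is not fixed.}$$
Every slot must be filled, to the extent $u_{i\alpha}$. Each job may be used to a total amount of at most 1, counting both the slots and the variables $h_{ij}$.

**LEMMA 7.** *If there is a schedule with all loads at least 1, then the linear program is feasible for some guess.*

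*Proof.* By Lemma 1(b), each machine without a job of time at least 1/2 fills an ample pattern. Let $G_\alpha$ consist of the first $K$ such machines whose patterns contain $\alpha$, or all of them if there are fewer. Guess these sets and the patterns of their members.

Every other machine with a pattern forms a token with that pattern, and we give the token weight 1. Each remaining machine $i$ has a job $j$ with $p_{ij}\ge1/2$, and we set $h_{ij}=1$. ∎

**LEMMA 8.** *If the linear program is feasible for some guess, then we can construct a schedule with all loads at least $(1-\delta)(1/2-\eta)$.*

*Proof.* We form a stock of filled slots, round by Lemma 6, and then distribute the stock.

*Forming the stock.* For each label $\alpha$, lay out the extents $u_{i\alpha}$ along a line in the order of $\alpha$. Pool the contents of each complete unit interval into a *stock slot*, located on the last machine that contributes to the interval. Each stock slot is fully open and filled. A prefix of the order with total extent $w$ contains $\lfloor w\rfloor$ stock slots. Form portions from every stock slot by Lemma 2.

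*Rounding.* Let $U$ consist of these portions and the machines that are not fixed. Let $V$ consist of the jobs and the tokens. Join a portion to the jobs that it contains. Join a machine $i$ to its tokens and to the jobs with $p_{ij}\ge1/2$. We have a fractional matching that saturates $U$.

For each $\alpha$, list the tokens whose patterns contain $\alpha$ in the order of $\alpha$. Cut the list into consecutive groups of weight at most $B$, each but the last having weight greater than $B-1$. Every token lies in at most $\Lambda$ groups. Lemma 6 gives a matching that saturates $U$ and uses at most $B+2\Lambda$ tokens from each group.

Now every stock slot of size $s$ holds whole jobs of total time at least $(1-\delta)s$. A machine matched to a job has load at least 1/2. Every other machine has an ample pattern, from the guess or from its token.

*Bounding the shortage.* Fix a label $\alpha$ and a prefix of its order. Among the machines of the prefix whose patterns now contain $\alpha$, let $\varphi$ be the number that are fixed and $c$ the number that are not. Let $x$ be the original weight of the tokens in the prefix that contain $\alpha$. The prefix has $\varphi+\lfloor x\rfloor$ stock slots of label $\alpha$, so its shortage is $c-\lfloor x\rfloor$. We claim that
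$$c-\lfloor x\rfloor\le\left\lfloor\frac{c+\varphi}{\Lambda}\right\rfloor.\tag{1}$$

This is clear if $c=0$. If $c>0$, the definition of a token gives $\varphi\ge K$. The prefix meets at most $x/(B-1)+1$ groups of $\alpha$, so
$$c\le(B+2\Lambda)\left(\frac{x}{B-1}+1\right).$$
Rearranging, we obtain
$$c-\lfloor x\rfloor\le c-x+1\le\frac{2\Lambda+1}{B+2\Lambda}\,c+B\le\frac c\Lambda+\frac\varphi\Lambda .$$
The left side is an integer, which proves (1).

*Distributing the stock.* For each $\alpha$, list the machines whose patterns contain $\alpha$ in the order of $\alpha$. Cut the list into consecutive sets of exactly $\Lambda$ machines, ignoring any remainder. Over all labels, each machine belongs to at most $\Lambda$ of these sets. By Hall's theorem, the sets have distinct representatives. The representative of a set formed for $\alpha$ gives up its slot $\alpha$. No machine gives up more than one slot.

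In the prefix considered above, at least $\lfloor(c+\varphi)/\Lambda\rfloor$ machines give up $\alpha$. By (1), every prefix has at least as many stock slots of label $\alpha$ as machines that still claim one. Thus the $g$th stock slot is located no later than the $g$th claimant, and we can give its jobs to that claimant without decreasing their times.

Each machine with a pattern receives slots of total size at least $1-\eta-1/2$. Assign any unused jobs arbitrarily. ∎

There are at most $(mN+1)^{DK}$ guesses. Taking $\delta$ of order $\varepsilon/r$ and applying Theorem 1 gives the second main result.

**THEOREM 3.** *Given an r-ordered instance with its blocks and $0<\varepsilon\le1$, a schedule whose smallest load is at least $1/(2+\varepsilon)$ times the optimum can be found deterministically in time $|I|^{\mathrm{poly}(r/\varepsilon)}$.*

## 5. Matching lower bounds for two lines of machines

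The reductions for arbitrary matrices confine each job to a few machines. In an ordered block, a job that fits on one machine fits on every earlier one. We use a weighted volume argument to prevent jobs from exploiting this freedom. One construction serves both objectives.

Take a formula in conjunctive normal form with $R$ occurrences of literals. Number the occurrences $1,\dots,R$ so that all negative occurrences precede all positive ones.

We build a *variable line* of machines with one *column* for each variable, and a *clause line* with one column for each clause. Each line has $R$ *rows*, and each row has one *cell* in each column. A cell consists of three *segments*, and a segment consists of two identical machines. Each line is ordered by row, then by column, then by segment.

In row $k$, the cell of the clause containing occurrence $k$ is a *clause cell*. The cell of the variable of that occurrence is a *positive* or *negative cell*, according to its sign. All other cells are *plain*.

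Each job has one or two *ports*. A port is a segment together with a size, either 1 or 2. Jobs with two ports come in pairs, consisting of an *early* and a *late* job. Each has a *home* port of size 1 and an *away* port of size 2. There are two kinds of pairs.

* Each cell in a row $k<R$ has a *link* pair. Its home ports are in that cell, and its away ports are in the cell of the same column in row $k+1$. The link is *outgoing* for the first cell and *incoming* for the second.
* Each row $k$ has a *coupling* pair. Its home ports are in the clause cell of row $k$, and its away ports are in the positive or negative cell of row $k$.

The table gives the segments of the ports, in the form (early job, late job), together with three capacities.

| cell | incoming | outgoing | coupling | $C_1,C_2,C_3$ |
|---|---|---|---|---|
| plain | (1, 2) | (1, 2) | none | 2, 3, 3 |
| clause | (1, 2) | (1, 2) | (1, 2) | 3, 4, 4 |
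| negative | (1, 2) | (1, 3) | (2, 3) | 2, 4, 5 |
| positive | (1, 3) | (1, 2) | (2, 3) | 2, 3, 5 |

A *filler* is a job with a single port, of size 1. Segment $s$ of each cell is the port of $4-(C_s-C_{s-1})$ fillers, where $C_0=0$. If every machine has capacity 2, these fillers leave room $C_s$ in the first $s$ segments.

We add further fillers to stand in for the missing links at the two ends.

* In row 1, add two fillers at the early incoming segment of each cell of the clause line. Add two at the late incoming segment of each cell of the variable line.
* In row $R$, add one filler at the early outgoing segment of each cell of the clause line. Add one at the late outgoing segment of each cell of the variable line.

A pair is *split* if one job uses its home port and the other its away port. If all pairs are split, then the ports used in each cell have total size 12, which is exactly the capacity of the cell.

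An *exact assignment* chooses for each job one of its ports and a machine. The machine must be in the same row of the same line as the port, and in the port's segment or an earlier one. The chosen sizes must sum to exactly 2 on every machine.

**LEMMA 9.** *In an exact assignment every pair is split, and every job is assigned within the cell of its chosen port.*

*Proof.* For each pair, let $d\in\{-1,0,1\}$ be the number of its jobs that use the away port, minus one. Write $d_k$ for this value on the coupling pair of row $k$.

Consider the first $c$ columns of one line. Let $Z_k$ be the sum of $d$ over their outgoing links in row $k$, with $Z_0=Z_R=0$. In these columns of row $k$, the total size of the chosen ports exceeds the capacity by
$$2Z_{k-1}-Z_k+\gamma_k .\tag{2}$$
Here $\gamma_k=-d_k$ if the columns include the clause cell, $\gamma_k=2d_k$ if they include the positive or negative cell, and $\gamma_k=0$ otherwise. Quantity (2) is at most 0, and it equals 0 for a whole row.

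Apply this to the whole rows of the clause line, multiply by $2^{-k}$, and sum. The terms in $Z$ telescope, leaving $\sum_k2^{-k}d_k=0$. A first nonzero term would outweigh all later terms, so every $d_k$ is 0.

For any initial set of columns in either line, we now have $Z_k\ge2Z_{k-1}$. Since $Z_0=Z_R=0$, every $Z_k$ is 0. Varying $c$ shows that every link is split.

Each initial set of cells in a row is therefore exactly filled by the jobs whose chosen ports lie in it. Hence no job is assigned to an earlier cell than that of its port. ∎

**LEMMA 10.** *An exact assignment exists if and only if the formula is satisfiable.*

*Proof.* Suppose that all pairs are split. For a given cell, let $a$, $b$ and $z$ indicate that the cell holds the early job of its incoming, outgoing and coupling pair, respectively. In rows 1 and $R$, the additional fillers determine the missing indicators.

The pair jobs and their stand-ins with ports in the first $s$ segments must have total size at most $C_s$. From the table, the nontrivial conditions are
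$$\begin{array}{ll}
\text{plain:}&2a+b\le2;\\
\text{clause:}&2a+b+z\le3;\\
\text{negative:}&2a+b\le2,\quad b+2z\le2;\\
\text{positive:}&2a+b\le2,\quad 2a+2z\le2.
\end{array}\tag{3}$$
By Lemma 9 these conditions are necessary. They are also sufficient. Put the at most two jobs of size 2 on distinct machines in their port segments, and fill the remaining space with the jobs of size 1 in order of their ports.

Within a column, write $a_k$ and $b_k$ for the indicators in row $k$. Then $a_{k+1}=1-b_k$, and we use this equation to define $a_{R+1}$. A clause column has $a_1=1$ and $a_{R+1}=0$. A variable column has $a_1=0$ and $a_{R+1}=1$. Call occurrence $k$ *active* if its early coupling job is in the variable line.

Suppose that (3) holds. In a clause column there is a row with $a_k=1$ and $a_{k+1}=0$, that is, $a=b=1$. This requires a clause cell with $z=0$. So every clause has an active occurrence.

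In a variable column, (3) makes $a_k$ nondecreasing. An active negative occurrence $k$ forces $b_k=0$, and so $a_{k+1}=1$. An active positive occurrence $k'>k$ forces $a_{k'}=0$. Hence no variable has active occurrences of both signs, and the active literals extend to a satisfying assignment.

Conversely, given a satisfying assignment, activate one true occurrence in each clause. In a clause column, set $a_k=1$ up to and including the active row, and $a_k=0$ afterwards. For a true variable, set $a_k=0$ for all $k\le R$. For a false variable, set $a_k=1$ for all $k\ge2$. These choices satisfy (3). ∎

**THEOREM 4.** *Consider instances whose machines are partitioned into two lines, each of which forms an ordered block with the entire job set.*

*(a) With all $p_{ij}\in\{1,2,3\}$, it is NP-hard to distinguish optimal makespan at most 2 from at least 3.*

*(b) With all $p_{ij}\in\{0,1,2\}$, it is NP-hard to distinguish max-min load at least 2 from at most 1.*

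*Consequently, unless P = NP, the approximation thresholds for r-ordered instances are exactly 3/2 and 2, respectively, for every fixed $r\ge2$.*

*Proof.* Give each machine in row $k$ the weight $\omega=2^{-k}$ in the variable line and $\omega=2\cdot2^{-k}$ in the clause line. For each job $j$, the product of the size of a port and the weight of its row is the same for all ports of $j$. Call this product $\lambda_j$. Splitting all pairs shows that
$$\sum_j\lambda_j=2\sum_i\omega_i .\tag{4}$$

(a) Let $p_{ij}$ be the smallest size of a port of $j$ that lies in the line of $i$, in the segment of $i$ or a later one. If there is no such port, let $p_{ij}=3$. Each line is an ordered block, and an exact assignment has makespan at most 2.

Conversely, take a schedule of makespan at most 2. The time of each job $j$ on its machine $i$ is the size of one of its ports. Thus $\omega_ip_{ij}\ge\lambda_j$, with equality only if $i$ is in the row of that port. Summing over the jobs and using (4), we see that equality always holds and every load is 2. The schedule is an exact assignment.

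(b) Reverse the order of the segments within each whole row, keeping the order of the rows. Let $p_{ij}$ be the largest size of a port of $j$ that lies in the line of $i$, in the segment of $i$ or one that is earlier in the new order. If there is no such port, let $p_{ij}=0$. Each line is an ordered block in the new order, and an exact assignment has all loads at least 2.

Conversely, take a schedule with all loads at least 2. Now $\omega_ip_{ij}\le\lambda_j$ for each job $j$ and its machine $i$. Equality holds only if the time comes from a port in the row of $i$. By (4), equality always holds and every load is 2. In the original order, each job lies in the segment of its port or an earlier one, so the schedule is an exact assignment.

Lemma 10 proves (a) and (b). The last assertion follows from Theorems 2 and 3. ∎

## 6. A polynomial approximation scheme for regular speedups

In the instances of §5, two machines may be equally fast for one job and very different for another. We now exclude this behavior.

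Fix rationals $0<a\le b$. An ordered block is *$(a,b)$-regular* if its machines have given speeds $s_i>0$, nonincreasing in the block order, such that
$$p_{ij}\,(s_i/s_k)^a\;\le\;p_{kj}\;\le\;p_{ij}\,(s_i/s_k)^b\qquad(i\le_qk,\ j\in J_q).$$
A machine may have different speeds in different blocks. Within these bounds, every job may still have its own speedup curve.

**THEOREM 5.** *For fixed $r$, $a$ and $b$, the makespan problem has a polynomial approximation scheme on instances given with a cover by r ordered blocks that are $(a,b)$-regular.*

*Proof.* Normalize the largest speed in each block to 1. Define the *grade* of machine $i$ in that block to be $\lfloor b\log_{1+\delta}(1/s_i)\rfloor$. Machines of equal grade have times within a factor $1+\delta$ on the jobs of the block. Moving such a job from grade $t$ to the first machine of the block divides its time by at least $(1+\delta)^{ta/b}$.

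Let $t_0$ be a constant to be chosen below. The *signature* of a machine $i$ with pattern $P$ is the set of pairs $(\alpha,t)$ such that $\alpha\in P$ and $i$ has grade $t<t_0$ in the block of $\alpha$. There are at most $S=(Dt_0+1)^\Lambda$ signatures.

Guess the number of machines with each signature; there are at most $(m+1)^S$ guesses. Solve the linear program in which every machine has total weight 1 on patterns of size at most $1+\eta$, all jobs are assigned, all slots are packed, and every signature has its guessed total weight. By Lemma 1(a), this program is feasible for some guess if the optimum is at most 1.

Let $w(\alpha,t)$ be the sum of $u_{i\alpha}$ over the machines of grade $t$ in the block of $\alpha$. Each variable $y_{iP}$ occurs in at most $\Lambda$ of these sums.

While $f>4S$ of the variables $y_{iP}$ are fractional, freeze the others and preserve the following equations:

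* the at most $f/2$ relevant machine equations;
* the fewer than $f/4$ signature equations;
* the values of the sums $w(\alpha,t)$ that contain more than $4\Lambda$ fractional variables, of which there are fewer than $f/4$.

There are fewer than $f$ equations, so we can move until another variable becomes integral. When $f\le4S$, make the remaining variables integral subject only to the machine and signature equations. This is possible because those equations form a transportation problem.

Every machine now has one pattern. The sums $w(\alpha,t)$ with $t<t_0$ are unchanged, since the signature counts determine them. Every other sum has changed by at most $4\Lambda+4S$.

For each label $\alpha$ and each grade $t\ge t_0$ that occurs in its block, add $4\Lambda+4S$ surplus slots. Temporarily locate all slots of a given label and grade on the first machine of that grade. The original contents can be pooled and packed into these slots. Round by Lemma 2 and a bipartite matching.

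Return the ordinary slots to their machines, which then have load at most $(1+\delta)^2(1+\eta)$. Put each surplus slot on the first machine of its block. The total load added is at most
$$(1+\delta)\,D\,(4\Lambda+4S)\sum_{t\ge t_0}(1+\delta)^{-ta/b}.$$
Since $S$ is polynomial in $t_0$ and the sum decays exponentially, some constant $t_0$ makes this quantity at most $\delta$. Theorem 1 completes the proof. ∎

## 7. Conclusions

The speeds of uniform machines supply a ranking, and they also control how much faster one machine is than another. The results above separate these two properties. With a fixed number $r\ge2$ of given rankings alone, the approximation thresholds are 3/2 for the makespan and 2 for the max-min load, unless P = NP. When the speedups are also controlled up to fixed powers, the makespan has an approximation scheme. Our lower bounds use two blocks, and we make no claim that the ratios are optimal for $r=1$.

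Two questions remain. Can the exponents of the running times in Theorems 2 and 3 be made independent of $r$ and $\varepsilon$? Can the same ratios be achieved when the blocks are not given?
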